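# The complexity of p–isotonic Chebyshev regression with vector responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a partially ordered set with $n$ elements and height $h$. Let the responses $y(x)$ lie in a finite-dimensional space, ordered by a fixed proper cone $K$ and equipped with an order-unit norm. We wish to split $X$ into $p$ classes and fit an isotonic function to each class so that the largest residual is minimum. For real responses, Chepoi, Cogneau and Fichet solved the case $p=2$ by an algorithm that inspects only pairs of observations. Their algorithm remains exact when $K$ is simplicial. We prove that for every other cone it approximates the optimum within the factor $h$, and that for each fixed $h\ge2$ any smaller factor is NP–hard to achieve. For the cone of the stochastic order on two binary outcomes, its partition is also optimal within the factor $2\sqrt n+4$, while the factor $n^{1/3-\zeta}$ is NP–hard for $0<\zeta<1/3$. If $K$ is rational polyhedral but not simplicial, the exact problem with $p=1$ is already as hard as general linear feasibility over a box.

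**Key words:** Isotonic regression, $l_\infty$–norm, cone order, partial ordering, hardness of approximation.

**AMS subject classification:** 62G08, 68Q17, 06F20.

## 1 Introduction

Let $X$ be a set of $n$ observation points with a strict partial order $\prec$. Its *height* $h$ is the largest number of steps in a chain $x_0\prec\dots\prec x_h$; we assume $h\ge1$. The responses $y(x)$ belong to $V=\mathbb R^m$. This space is ordered by a *proper* cone $K$, that is, a closed convex cone with nonempty interior that contains no line: $u\le u'$ means $u'-u\in K$. We fix an interior point $e$ of $K$ and use the order-unit norm
$$\|u\|=\min\{t\ge0:\ -te\le u\le te\}.$$
A function $f$ is *isotonic* if $x\prec x'$ implies $f(x)\le f(x')$. For $S\subseteq X$ put
$$\epsilon(S)=\min_{f\text{ isotonic on }S}\ \max_{x\in S}\|y(x)-f(x)\|.$$
The *$p$–isotonic regression problem* asks for a partition $X_1,\dots,X_p$ of $X$, with empty classes allowed, that minimizes $\max_k\epsilon(X_k)$. We denote the minimum by $\epsilon_p$.

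A cone is *simplicial* if it is generated by a basis. In suitable coordinates one then gets the maximum norm and the coordinatewise order used in [15]. Other orders met in statistics are not of this kind. The Löwner order on covariance matrices [2] is one example, and for $e=I$ its norm is the spectral norm. Another is the stochastic order on the joint laws of two binary outcomes. If $A,A'$ are the two success events, this order compares the vectors
$$u=(\Pr A,\ \Pr A',\ \Pr(A\cap A'),\ \Pr(A\cup A'))$$
coordinatewise. It leads to the *square cone* $\{u\ge0\}$ in the three-dimensional space $\{u\in\mathbb R^4: u_1+u_2=u_3+u_4\}$, with $e=(1,1,1,1)$.

For real responses the problem is governed by pairs of observations. Let $d(x,x')=\epsilon(\{x,x'\})$, let $\delta(S)$ be the largest value of $d$ on $S$, and define $\delta_p$ as $\epsilon_p$ with $\delta$ in place of $\epsilon$. Ubhaya [17] proved that $\epsilon(S)=\delta(S)$ when $m=1$. An optimal fit at $x$ is the midpoint between the largest response at or below $x$ and the smallest response at or above $x$. Chepoi, Cogneau and Fichet [4] introduced the $p$–isotonic problem for real responses. They used this formula to reduce the case $p=2$ to bipartiteness tests.

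Later algorithms for weighted $l_\infty$–regression and for other norms [3, 9, 16] also concern real responses, while [2, 15] use least squares or likelihood criteria. To our knowledge the following question has not been considered. *For which orders on the responses do pairs suffice, and when they do not, can a polynomial algorithm do better than inspecting pairs?*

Pairs suffice exactly for the simplicial cones. For every other cone, the elementary bound $\epsilon_1\le h\delta_1$ is sharp at every height (Proposition 2). Our main result is that for these cones the factor $h$ is also the exact approximation threshold of the 2–isotonic problem at each fixed height $h\ge2$ (Proposition 5). Thus, unless P = NP, the algorithm of [4] has the best possible guarantee in terms of the height, whatever the cone.

In terms of $n$ the loss can be much smaller: for the square cone the worst ratio $\epsilon_1/\delta_1$ lies between the orders $n^{1/3}$ and $n^{1/2}$ (Proposition 3). We also show that exact fitting of a single function encodes general linear inequalities for every non-simplicial rational polyhedral cone (Proposition 4). For $p\ge3$ and $m\ge2$, even recognizing a perfect fit is NP–hard (Proposition 6).

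Some loss for non-simplicial cones is to be expected, since their orders are not lattices. Reducing such a cone to a configuration of four vectors is an idea from the theory of tensor products of cones. It appears in Namioka and Phelps [13] and in Aubrun, Lami, Palazuelos and Plávala [1], and our Lemma 1 is a relative of the kite–square sandwich of [1]. Proposition 4 follows the pattern of the reductions from linear programming to two-commodity flow [5, 8]. The last count in the proof of Proposition 3 is that of the planar Loomis–Whitney inequality [10].

In all complexity statements $K$ and $e$ are fixed and the data are rational. We call $K$ *rational polyhedral* if it is defined by finitely many rational inequalities, and in that case we take $e$ rational.

## 2 Isotonic $l_\infty$–regression problem for a cone order

Let $B$ be the set of linear functionals $w$ that are nonnegative on $K$ and satisfy $w(e)=1$. We use the following standard facts; see [14] for the convexity background.

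- The set $B$ is compact and convex. It is a polytope if and only if $K$ is polyhedral, and a simplex if and only if $K$ is simplicial.
- We have $u\ge0$ if and only if $w(u)\ge0$ for all $w\in B$, and $\|u\|=\max_{w\in B}|w(u)|$.
- Every affine function on $B$ has the form $w\mapsto w(k)$. Hence for each exposed face $F$ there is a vector $k\in K$ with $w(k)=0$ on $F$ and $w(k)>0$ on $B\setminus F$. We say that $k$ *exposes* $F$.

The dual norm is denoted by $\|\cdot\|_*$. For $x\prec x'$ we have
$$2d(x,x')=\min\{t\ge0:\ y(x)\le y(x')+te\}.$$
Indeed, a fit with error $t/2$ gives $y(x)\le y(x')+te$. Conversely, this inequality allows the fit $y(x)-te/2$, $y(x')+te/2$.

### 2.1 The bound given by pairs

**Proposition 1** *For every $K$ and $p$ we have $\delta_p\le\epsilon_p\le h\delta_p$. If $K$ is simplicial, then $\epsilon_p=\delta_p$. Given the order and the numbers $d(x,x')$, a bipartition attaining $\delta_2$ can be found in $O(n^2\log n)$ operations. Within the same bound one obtains isotonic fits with error at most $h\delta_2$, or with error $\delta_2$ if $K$ is simplicial.*

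**Proof:** Clearly $\delta(S)\le\epsilon(S)$. Let $r(x)\in\{0,\dots,h\}$ be the number of steps in a longest chain ending at $x$. Since $r$ increases by at least one along each comparable pair, the function
$$f(x)=y(x)+(2r(x)-h)\,\delta(S)\,e$$
is isotonic on $S$. Its error is at most $h\delta(S)$.

If $K$ is simplicial, take the vertices of $B$ as coordinates and apply Ubhaya's formula to each coordinate. This gives $\epsilon(S)=\delta(S)$.

The algorithm is that of [4]. For $t\ge0$ we have $\delta_2\le t$ if and only if the pairs with $d(x,x')>t$ form a bipartite graph. A binary search in the sorted values of $d$ therefore finds $\delta_2$ and a bipartition. The fits above take $O(n^2)$ further operations. □

To prove that the factor $h$ is needed, we first extract four functionals from $B$.

**Lemma 1** *Let $K$ be non-simplicial and let $\eta>0$. There exist $w_1,\dots,w_4\in B$, vectors $k_1,\dots,k_4\in K$, and points $\omega\in[w_1,w_2]$, $\omega'\in[w_3,w_4]$ such that*

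*(i) $w_i(k_i)=0$ for all $i$;*

*(ii) $k_i+k_j\ge e$ for $i\in\{1,2\}$ and $j\in\{3,4\}$;*

*(iii) $\|\omega-\omega'\|_*\le\eta$.*

*If $K$ is polyhedral, this holds with $\eta=0$. If it is rational polyhedral, the $k_i$ can be taken rational.*

**Proof:** If two vectors expose disjoint faces, their sum is positive on $B$. So (ii) will follow by scaling once the relevant faces are disjoint.

Suppose that $B$ is not a polytope. By Straszewicz's theorem [14, Theorem 18.6], its exposed points are dense among its extreme points, so there are infinitely many of them. By compactness, two distinct exposed points $\omega,\omega'$ are within distance $\eta$. Put $w_1=w_2=\omega$ and $w_3=w_4=\omega'$, and let $k_i$ expose $w_i$.

Now let $B$ be a polytope, and let $B'$ be a minimal face of $B$ that is not a simplex, possibly $B$ itself. Every set of vertices lying in a proper face of $B'$ is then the vertex set of a face. Let $P$ be a minimal set of vertices of $B'$ that lies in no proper face of $B'$. Then $|P|\ge2$. Moreover, some vertex $q$ of $B'$ is outside $P$. Otherwise, deleting one vertex would leave the vertex set of a proper face, and $B'$ would be a pyramid over a simplex, hence a simplex.

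The barycenter $b$ of $P$ lies in the relative interior of $B'$. The ray from $q$ through $b$ leaves $B'$ at a point $b'$ of a proper face $F$. Thus $b=sq+(1-s)b'$ with $0<s<1$, and $q\notin F$. Expand $b$ over $P$ and $b'$ over the vertices of $F$, and cancel common terms. We get
$$\sum_{v\in P'}\alpha_vv=sq+\sum_{v\in Q}\beta_vv,$$
where all coefficients are positive, $P'\subseteq P$, and $Q$ is a set of vertices of $F$ disjoint from $P'$.

Evaluation at $e$ shows that the two sides have the same total weight, so $P'\ne\emptyset$. If $P'\ne P$, then $\operatorname{conv}P'$ is a face, and the relation forces it to contain $q$, which is impossible. Hence $P'=P$. Also $Q\neq\emptyset$, because $q\notin\operatorname{conv}P$.

Pick $v_0\in P$. The sets $\{v_0\}$, $P\setminus\{v_0\}$, $\{q\}$ and $Q$ are the vertex sets of four pairwise disjoint faces. Normalizing the relation and grouping its terms gives points $w_1,\dots,w_4$ of these faces such that $[w_1,w_2]$ meets $[w_3,w_4]$. Let $k_i$ expose the $i$th face. In the rational case it can be chosen rational. □

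Fix $h\ge1$ and an even integer $T>0$, and put $M=2h+1$. For $z\in\mathbb Z_{\ge0}^4$ call $\ell(z)=z_1+z_2+z_3+z_4-T$ the *level* of $z$. Consider the set
$$Z=\{z\in\mathbb Z_{\ge0}^4:\ (z_1+z_2)-(z_3+z_4)\in\{0,1\},\ \ 0\le\ell(z)\le h\}$$
with the coordinatewise order and the data
$$y(z)=M\sum_{i=1}^4z_ik_i-\ell(z)\,e.$$
It has height $h$ and $O(h(T+h)^2)$ elements.

Put $I_t=\{1,2\}$ for even $t$ and $I_t=\{3,4\}$ for odd $t$. Let $z$ have level $t<h$. The points of level $t+1$ above $z$ are exactly the two points $z+\mathbf 1_i$ with $i\in I_t$, where $\mathbf 1_i$ is the $i$th unit vector. For them
$$y(z+\mathbf 1_i)-y(z)=Mk_i-e.\tag{1}$$
If $z\prec z'$ and the levels differ by at least two, then both $z_1+z_2$ and $z_3+z_4$ increase. By (ii),
$$y(z')-y(z)\ge(M-h)e.\tag{2}$$

**Lemma 2** *We have $\delta(Z)=\frac12$ and*
$$2\epsilon(Z)\ge\frac{h}{1+h(\eta+2/T)}.$$

**Proof:** The first assertion follows from (1), (2) and (i). Let $f$ be isotonic with error $\epsilon$, and put $c=f-y$. Let $c_t$ be the mean of $c$ over level $t$, so that $\|c_t\|\le\epsilon$. For $z$ of level $t<h$ and $i\in I_t$, isotonicity and (1) give
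$$w_i(c(z+\mathbf 1_i))\ge w_i(c(z))+1.$$

The map $z\mapsto z+\mathbf 1_i$ is injective. It misses only the points of level $t+1$ whose $i$th coordinate is zero, and these form a fraction at most $2/T$ of that level. Since $|w_i(c)|\le\epsilon$, averaging gives
$$w_i(c_{t+1}-c_t)\ge1-4\epsilon/T\qquad(i\in I_t).$$
The same inequality holds for $\omega$ if $t$ is even, and for $\omega'$ if $t$ is odd. By (iii), in both cases
$$\omega(c_{t+1}-c_t)\ge1-4\epsilon/T-2\epsilon\eta.$$
Summing over $t$, we obtain $2\epsilon\ge\omega(c_h-c_0)\ge h(1-4\epsilon/T-2\epsilon\eta)$. □

Letting $\eta\to0$ and $T\to\infty$, we arrive at the following result.

**Proposition 2** *If $K$ is not simplicial, then for every $h\ge1$ the supremum of $\epsilon_1/\delta_1$ over instances of height $h$ with $\delta_1>0$ equals $h$. This remains true for $X\subset\mathbb R^4$ with the coordinatewise order.*

Replacing pairs by subsets of any fixed size $s$ does not give a bounded ratio, because every such subset of $Z$ has error at most $(s-1)/2$ by Proposition 1. This contrasts with Lipschitz selection in a finite-dimensional space, where subsets of bounded size determine the optimum up to a constant [6].

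### 2.2 The square cone

The poset $Z$ is much wider than it is high. For the square cone, a large ratio always requires many more than $h$ points.

**Proposition 3** *For the square cone, $\epsilon_p\le(2\sqrt n+4)\,\delta_p$ for every $p$. On the other hand, there are arbitrarily large instances with $\epsilon_1/\delta_1\ge c\,n^{1/3}$, where $c>0$ is an absolute constant.*

**Proof:** For the second assertion take $\eta=0$ and $T=2h$ in Lemma 2. The ratio is at least $h/2$, and $n=O(h^3)$.

For the first assertion it suffices to treat $p=1$, since the bound can then be applied to each class. The number $\epsilon_1$ is the distance from $y$ to the cone of isotonic functions. By duality, $\epsilon_1=\xi(y)$ for a functional $\xi(f)=\sum_x\xi_x(f(x))$ that is nonpositive on this cone and satisfies $\sum_xD_x\le1$, where $D_x=\|\xi_x\|_*$. By Farkas' lemma there are numbers $a_i(x,x')\ge0$ such that
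$$\xi(f)=\sum_{i=1}^4\sum_{x\prec x'}a_i(x,x')\,\bigl(f_i(x)-f_i(x')\bigr)\qquad\text{for all }f:X\to V.$$
Choose them with the smallest possible sum $\Gamma$. Then $\epsilon_1\le2\Gamma\delta_1$, and it remains to prove that $2\Gamma\le2\sqrt n+4$.

Call $(x,x')$ an *$i$–arc* if $a_i(x,x')>0$. Linear programming duality for the minimization of $\Gamma$ gives a function $g:X\to V$ with
$$g_i(x)-g_i(x')\le1\quad\text{for all }i\text{ and all }x\prec x',\quad\text{with equality on the }i\text{–arcs}.\tag{3}$$
By (3) and transitivity, no point has both an entering and a leaving $i$–arc. Hence $2\Gamma=\sum_{x,i}|b_i(x)|$, where $b_i(x)$ is the net outflow of $a_i$ at $x$.

We have $\xi_x(u)=\sum_ib_i(x)u_i$ for $u\in V$. Evaluate this at $\mathbf 1_1-\mathbf 1_2$, at $\mathbf 1_3-\mathbf 1_4$, and at $\mathbf 1_i+\mathbf 1_j$ for $i\in\{1,2\}$, $j\in\{3,4\}$. These are vectors of $V$ of norm one, so the four numbers
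$$b_1(x),\quad b_2(x),\quad -b_3(x),\quad -b_4(x)$$
differ pairwise by at most $D_x$. Call $x$ *active* if they are all positive or all negative. Let $\mu_x$ be their smallest absolute value if $x$ is active, and let $\mu_x=0$ otherwise. In both cases $|b_i(x)|\le\mu_x+D_x$, and therefore
$$2\Gamma\le4\sum_x\mu_x+4.\tag{4}$$

Let $J$ be the flow formed by the 1–arcs and the reversed 2–arcs, with weights $a_1$ and $a_2$. Its net outflow at $x$ is $b_1(x)-b_2(x)$. It therefore decomposes into cycles and simple paths, the paths having total weight at most $\frac12\sum_xD_x\le\frac12$. The same holds for the flow $J'$ formed by the 3–arcs and the reversed 4–arcs.

We now show that the paths of these two flows rarely meet. Put
$$\varphi=g_3-g_1=g_2-g_4,\qquad\psi=g_4-g_1=g_2-g_3.$$
For an arc $(x,x')$ let $\sigma_j=g_j(x')-g_j(x)+1$. By (3), all $\sigma_j\ge0$, and $\sigma_i=0$ on an $i$–arc. The increments of $(\varphi,\psi)$ are as follows.

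| 1–arc | reversed 2–arc | 3–arc | reversed 4–arc |
|---|---|---|---|
| $(\sigma_3,\sigma_4)$ | $(\sigma_4,\sigma_3)$ | $(-\sigma_1,\sigma_2)$ | $(-\sigma_2,\sigma_1)$ |

If an arc has an active end, then both numbers $\sigma_j$ in its column are at least one. For example, suppose that a 1–arc $(x,x')$ enters an active point $x'$. Then $b_1(x')<0$, so $b_3(x'),b_4(x')>0$. Thus for $j=3,4$ some $j$–arc $(x',x'')$ leaves $x'$. Applying (3) to $x\prec x''$ gives $(1-\sigma_j)+1\le1$. If the active end is the tail, we use a $j$–arc entering it instead. The other three types are symmetric.

Consequently, along any nontrivial walk of $J$ that starts at an active point, both $\varphi$ and $\psi$ increase strictly. Along such a walk of $J'$, $\varphi$ decreases strictly and $\psi$ increases strictly. So no cycle of either flow contains an active point. Moreover, a path of $J$ and a path of $J'$ share at most one active point. Indeed, for two shared points, the product of the increments of $\varphi$ and $\psi$ would be both positive and negative.

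The paths of $J$ through an active point $x$ have total weight at least $|b_1(x)|\ge\mu_x$. Those of $J'$ have total weight at least $|b_3(x)|\ge\mu_x$. Counting weighted pairs of paths, we get $\sum_x\mu_x^2\le\frac14$. The Cauchy–Schwarz inequality gives $\sum_x\mu_x\le\frac12\sqrt n$, and (4) completes the proof. □

### 2.3 Computing the exact error

For a simplicial cone, Ubhaya's formula is evaluated in two passes over the covering graph [4]. For any polyhedral cone, $\epsilon_1$ is the value of a linear program. We show that in the non-simplicial case these programs contain arbitrary systems of inequalities.

**Proposition 4** *Let $K$ be rational polyhedral and not simplicial. Consider a system $Av\le b$, $v\in[-1,1]^N$, with integer entries of absolute value at most $U$, where $U\ge2$. Let $S$ be the number of its rows and columns plus the total binary length of its nonzero entries. In $O(S)$ arithmetic operations one can construct an acyclic digraph of size $O(S)$, and responses of $O(\log(SU))$ bits each, such that $\epsilon_1\le1$ for the generated order if and only if the system is feasible.*

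**Proof:** The vertices of $B$ are linearly dependent. A minimal dependent set of vertices gives a relation
$$\sum_{i\in P}\lambda_iw_i=\sum_{j\in Q}\lambda_jw_j$$
with disjoint index sets and positive rational coefficients. Both sides have the same total weight, and the $w_i$ are extreme points, so $|P|,|Q|\ge2$. Say $1,2\in P$ and $3,4\in Q$.

By minimality, the vectors $(\lambda_iw_i(u))_{i\in P\cup Q}$ with $u\in V$ are exactly the *balanced* vectors, those whose sums over $P$ and over $Q$ agree. Fix a positive rational $\theta\le\min\lambda_i$ such that every balanced vector with entries in $[-\theta,\theta]$ comes from some $u$ with $\|u\|\le1$. Choose rational vectors $k_i$ with $w_i(k_i)=0$ and $w(k_i)\ge2$ at all other vertices $w$ of $B$.

For a function $f$ with error at most one, put $s_i(x)=\lambda_iw_i(f(x)-y(x))$. We can impose two kinds of constraints on these numbers.

*Arcs.* An arc $(x,x')$ has *type* $i$ if $y(x')-y(x)=tk_i$ with $t\ge1$. On such an arc, $f(x)\le f(x')$ is equivalent to $s_i(x)\le s_i(x')$. The inequalities for the other vertices of $B$ hold automatically.

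*Bounds.* For $|\beta|\le\theta$, attach a new minimal point $x^-\prec x$ with
$$y(x^-)=y(x)-k_i+(1+\beta/\lambda_i)e.$$
Its least admissible fitted value is $y(x^-)-e$. This value is below $f(x)$ if and only if $s_i(x)\ge\beta$, the other vertices of $B$ again imposing nothing. Symmetrically, a new maximal point above $x$ with response $y(x)+k_i-(1-\beta/\lambda_i)e$ imposes $s_i(x)\le\beta$. In particular, any $s_i(x)$ can be fixed at zero.

We may assume that $A$ has no zero row. By repeated doubling, the entries of $Av$ are computed from the inputs $\pm v_1,\dots,\pm v_N$ by a circuit with $O(S)$ two-input addition gates. On the box, all values in the circuit have absolute value at most $NU$. Put $\tau=\theta/(NU)$ and create the following points.

- For each variable take a point with $|s_3|\le\tau$ and $s_i=0$ for $i\ne3,4$. Its outputs $s_3$ and $s_4=-s_3$ represent $\tau$ times the variable and its negative.
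- For each gate take a point with $s_i=0$ for $i\ne1,2,3$. Its inputs are $s_1$ and $s_2$, and its output is $s_3=s_1+s_2$.

Bound the output representing the $r$th row from above by $\tau b_r$. Number the points in a topological order of the circuit, and give the $\nu$th point the response $\nu(k_1+k_2+k_3+k_4)$.

Suppose that output $j$ of point $\nu$ feeds input $i$ of point $\nu'$. Write $\{i,i'\}=\{1,2\}$ and $\{j,j'\}=\{3,4\}$. Join the two points by a new path of four arcs of types $j,i',j',i$, each with $t=\nu'-\nu$. This is consistent with the responses at its ends. At each inner point, fix at zero all coordinates of $s$ except the types of its two path arcs. One of these types is in $P$ and the other in $Q$, so the two remaining coordinates are equal. The path therefore forces the input to be at least the output that feeds it.

If $\epsilon_1\le1$, read $v$ from the variable points. By induction every output is at least $\tau$ times its true value in the circuit, so $Av\le b$. Conversely, given a feasible $v$, assign the true values multiplied by $\tau$ throughout. These form balanced vectors with entries in $[-\theta,\theta]$, and they satisfy all arcs and bounds. They give an isotonic function with error at most one. The size bounds follow directly from the construction. □

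## 3 $p$–Isotonic $l_\infty$–regression problem for a cone order

### 3.1 Two classes

Proposition 2 shows the limits of the pairwise bound, but it leaves open whether another method could find a better bipartition. We now rule this out, unless P = NP.

**Proposition 5** *Let $K$ be a proper cone that is not simplicial.*

*(a) For every fixed $h\ge2$ and $1\le\rho<h$, it is NP–hard to approximate $\epsilon_2$ within the factor $\rho$ on posets of height $h$.*

*(b) If $K$ is rational polyhedral and $0<\zeta<1/3$, it is NP–hard to approximate $\epsilon_2$ within the factor $n^{1/3-\zeta}$ on posets of unrestricted height.*

**Proof:** We start from the following NP–complete problem [11]. Given $N$ triples of elements of a ground set, decide whether the elements can be coloured with two colours so that no triple is monochromatic. We assume that every element occurs in a triple.

Let $Z$, $M$ and the $k_i$ be as in Section 2.1. Call a pair $x\prec x'$ a *conflict* if $d(x,x')\ge h/2$, and *slack* if $y(x')-y(x)\ge e$. Let $L$ be a large number, specified below.

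For each element $v$ of the ground set create four points $v,v',v'',\bar v$, with $v\prec v'\prec v''$ and $\bar v\prec v''$. Their responses are
$$y(v)=Le,\qquad y(v')=y(v)+Mk_1-he,\qquad y(v'')=y(v')+Mk_3-he,\qquad y(\bar v)=2Le.$$

For each triple $(v_0,v_1,v_2)$ create a copy of $Z$ with its data. Attach each point $z$ of this copy according to its level $t$.

- If $t<h$, create a new maximal point $z^+$ above $z$ and above $v_{t\bmod3}$. Put $y(z^+)=y(z)+Mk_i-he$, where $i=\min I_t$.
- If $t=h$, put $z$ above $\bar v_{h\bmod3}$.

Let $X$ be the generated poset. Transitivity adds only the pairs $(v,v'')$ and the pairs $(z',z^+)$ with $z'\prec z$ in one copy of $Z$. In particular, $X$ has height $h$.

Both kinds of added pairs are slack. For $(v,v'')$ this follows from Lemma 1(ii) and $M-2h=1$. For $(z',z^+)$, the vector $z-z'$ has a positive coordinate $j\in I_{t-1}$, whence
$$y(z^+)-y(z')\ge M(k_i+k_j)-2he\ge e.$$
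By Lemma 1(i), the pairs $(v,v')$, $(v',v'')$ and $(z,z^+)$ are conflicts. Choose $L$ to exceed by at least $h$ the norms of all $y(z)$, of all $y(z^+)$, and of $M(k_1+k_3)-2he$. Then the comparable pairs of the forms $(v,z^+)$, $(\bar v,z)$ and $(\bar v,v'')$ are conflicts too.

In view of (2), every comparable pair of $X$ is therefore slack, a conflict, or a pair in consecutive levels of one copy of $Z$.

Each colouring of the ground set extends uniquely to a bipartition of $X$ that separates all conflicts. In this bipartition, $v''$ is in the class of $v$, while $v'$ and $\bar v$ are in the other class. The whole of level $t$ of the copy for $(v_0,v_1,v_2)$ is in the class of $v_{t\bmod3}$, and each $z^+$ is in the class opposite to $z$.

Suppose that some colouring has no monochromatic triple, and take its bipartition. No class contains three consecutive levels of a copy of $Z$. Put $f(z)=y(z)+e/2$ if $z$ belongs to a copy of $Z$ and the preceding level of that copy exists and is in the same class. Put $f=y-e/2$ at all other points. Slack pairs remain ordered. If two consecutive levels are in the same class, the lower one is shifted by $-e/2$ and the upper one by $e/2$, so their comparable pairs are ordered by (1). Hence $f$ is isotonic on each class, and
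$$\epsilon_2\le\tfrac12.$$

Suppose instead that every colouring has a monochromatic triple. Then in every bipartition some class contains a conflict or a whole copy of $Z$. Since $\epsilon(Z)\le h/2$ by Proposition 1, in either case
$$\epsilon_2\ge\epsilon(Z).$$

For (a), use Lemma 2 to fix $\eta$ and $T$ so that $2\epsilon(Z)>\rho$. The responses then belong to a fixed finite set of vectors, independent of the input triples. Moving every response by at most $\kappa$ changes $\epsilon_2$ by at most $\kappa$. So these vectors can be replaced once and for all by rational ones, while the ratio between the two cases stays above $\rho$.

For (b), take $\eta=0$, $T=2h$ and $h=N^c$, where $c>1/(9\zeta)$ is a fixed integer. The data are rational, the construction takes polynomial time, and $n=O(Nh^3)$. The ratio between the two cases is at least $h/2$, which exceeds $n^{1/3-\zeta}$ for large $N$. □

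For the square cone, one can compute the bipartition of Proposition 1 and then fit each class by linear programming. By Proposition 3, this approximates $\epsilon_2$ within the factor $\min\{h,\,2\sqrt n+4\}$.

### 3.2 Three or more classes

If $m=1$ and $t\ge0$, the relation "$x\prec x'$ and $d(x,x')>t$" is itself a partial order. By Mirsky's theorem [12], the least number of classes containing no such pair is the number of points in a longest chain of this order. Thus $\delta_p\le t$ is decided by a longest path computation, and the clique cover instances arising in [4] are easy for every $p$. A second dimension destroys this property, even for simplicial cones.

**Proposition 6** *Let $m\ge2$, let $K$ be any proper cone, and fix $p\ge3$. It is NP–hard to decide whether $\epsilon_p=0$.*

**Proof:** The sets $K\setminus\{0\}$ and $-K\setminus\{0\}$ are disjoint and closed in the connected set $V\setminus\{0\}$. So their complement is open and nonempty, and it contains a rational vector $u$. If all responses are multiples of $u$, two responses are comparable only when they are equal. In that case $\epsilon_p=0$ if and only if some $p$–partition separates all comparable points with different responses.

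We reduce from $p$–colourability of graphs [7]. Given a graph on the vertices $1,\dots,N$, create a minimal point $i$ with $y(i)=iu$ for each vertex. For each edge $ij$ with $i<j$, create new points with
$$i\prec a_1\prec\dots\prec a_{p-1}\prec c,\qquad j\prec c,\qquad y(a_t)=(i+t)u,\qquad y(c)=iu.$$
The points $i,a_1,\dots,a_{p-1}$ must occupy all $p$ classes. Hence $c$ is in the class of $i$, and $j$ is in another class. Conversely, every proper $p$–colouring of the graph extends to such a partition. □

We obtain a complete classification for rational polyhedral cones and fixed $p\ge2$. Unless P = NP, the $p$–isotonic problem is solvable in polynomial time exactly when $m=1$, or when $p=2$ and $K$ is simplicial.

Two quantitative questions remain. We do not know the correct exponent between $1/3$ and $1/2$ in Proposition 3, or whether $\epsilon_1/\delta_1=o(n)$ for every polyhedral cone. Also, our examples for Proposition 2 lie in $\mathbb R^4$, and we do not know whether the ratio is bounded for polyhedral cones when $X\subset\mathbb R^2$ or $X\subset\mathbb R^3$.

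## References

[1] Aubrun, G., Lami, L., Palazuelos, C. and Plávala, M. (2021). Entangleability of cones. *Geom. Funct. Anal.* **31**, 181–205.

[2] Calvin, J.A. and Dykstra, R.L. (1991). Maximum likelihood estimation of a set of covariance matrices under Löwner order restrictions with applications to balanced multivariate variance components models. *Ann. Statist.* **19**, 850–869.

[3] Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

[4] Chepoi, V., Cogneau, D. and Fichet, B. (1997). Polynomial algorithms for isotonic regression. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes – Monograph Series **31**, 147–160.

[5] Ding, M., Kyng, R. and Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proc. ICALP 2022*.

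[6] Fefferman, C. and Shvartsman, P. (2018). Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* **28**, 1641–1705.

[7] Garey, M.R. and Johnson, D.S. (1979). *Computers and Intractability.* San Francisco: Freeman.

[8] Itai, A. (1978). Two-commodity flow. *J. ACM* **25**, 596–611.

[9] Kyng, R., Rao, A. and Sachdeva, S. (2015). Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. arXiv:1507.00710.

[10] Loomis, L.H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* **55**, 961–962.

[11] Lovász, L. (1973). Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, pp. 3–12.

[12] Mirsky, L. (1971). A dual of Dilworth's decomposition theorem. *Amer. Math. Monthly* **78**, 876–877.

[13] Namioka, I. and Phelps, R.R. (1969). Tensor products of compact convex sets. *Pacific J. Math.* **31**, 469–480.

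[14] Rockafellar, R.T. (1970). *Convex Analysis.* Princeton: Princeton University Press.

[15] Sasabuchi, S., Inutsuka, M. and Kulatunga, D.D.S. (1983). A multivariate version of isotonic regression. *Biometrika* **70**, 465–472.

[16] Stout, Q.F. (2015). $L_\infty$ isotonic regression for linear, multidimensional, and tree orders. arXiv:1507.02226.

[17] Ubhaya, V.A. (1974). Isotone optimization, I, II. *J. Approx. Theory* **12**, 146–159 and 315–331.
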